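# How Many Bits Does a Margin Cost? A Sharp Reconstruction Threshold for Every Optimizer Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD, Muon and Adam maximize margins in different norms, and Habani et al. (2026) argue that the norm controls how much training data a checkpoint reveals. We ask when a nearly optimal margin in a given norm *forces* the data to be recoverable. We answer this for general norms in a Gaussian random-features model with $n$ training inputs of $d$ bits each. The answer is the *bit cost* of the norm: the logarithm of the number of points of its unit ball needed to capture a given fraction of the ball's Gaussian width. If the bit cost is below $nd$, the corresponding margin can be attained without exposing a single training input. If it is above $nd$, every checkpoint with a slightly larger margin exposes a constant fraction of the inputs, and this fraction tends to one as the margin approaches the optimum. No norm has a larger bit cost than $\ell_2$. The $\ell_\infty$ geometry of Adam has zero weight-specificity, yet its signs alone reveal almost the whole training set once the number of parameters exceeds $nd$. This constant is sharp. Sparse and low-rank geometries can stay below the threshold at arbitrarily larger parameter counts.

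## 1 Introduction

The weights of a classifier can be enough to reconstruct its training examples. The attack of Haim et al. (2022) uses the fact that gradient descent maximizes a Euclidean margin, and searches for inputs that explain the released weights as a stationary point of the margin problem.

Other optimizers maximize other margins. Idealized Muon corresponds to the spectral norm and Adam to the $\ell_\infty$ norm (Gronich and Vardi, 2026a). Habani et al. (2026) extend the attack to these norms and compare them by *weight-specificity*, the number of continuous functionals of the weights that the stationarity target determines. With $p$ parameters this is $p-1$ for $\ell_2$ and zero for $\ell_\infty$, in line with Adam's resistance in their experiments. They caution that specificity is not an information-theoretic bound, and they propose low-rank optimizers as a next case to study.

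If the margin norm is to serve as a privacy control, we need to know what it controls. We therefore ask:

> *Given a norm, can one nearly maximize its margin and still keep the training inputs unrecoverable?*

The word "nearly" matters, because checkpoints are saved after finitely many steps and with finite precision.

We show that one number settles the question for models that are linear in Gaussian random features. Let $K$ be the unit ball of the norm. Its *bit cost* $b(\tau)$ is the base-2 logarithm of the size of the smallest subset of $K$ whose Gaussian width is at least $\tau$ times that of $K$. It depends on the norm and on $\tau$, and not on the data. For checkpoints that attain a fraction $\tau$ of the optimal margin, leakage becomes unavoidable at
$$b(\tau)=nd,$$
where $nd$ is the number of bits in the training inputs. We assume no symmetry, smoothness or product structure of the norm. The only requirement is that its Dvoretzky dimension be much larger than $n\log(2n)$.

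**Our contributions are:** (i) a smoothed form of the alignment objective of Habani et al. that can be analyzed for all norms at once (Section 3); (ii) the sharp threshold, with no input exposed below it and almost all inputs exposed by sufficiently well-trained checkpoints above it (Section 4.1); (iii) bit costs for five optimizer geometries, a proof that $\ell_2$ has the largest bit cost of any norm, and an all-or-nothing transition at $p=nd$ for the exact $\ell_\infty$ solution (Sections 4.2 and 4.3); (iv) the same law, up to constants, for polynomial kernels (Section 4.4).

## 2 Related Work

**Reconstruction and memorization.** For Euclidean random-features regression, Iurada et al. (2025) show that when $p\gg nd\log^2 d$, any $n$ candidates whose features span the training features lie close to training points. Tansley et al. (2026) give finite-width recovery guarantees, and Shen et al. (2026) study identifiability from the Euclidean KKT system. These works concern the $\ell_2$ geometry, in feature models different from ours. We treat general norms and approximate optima, and prove a converse with the same constant. Cairney-Leeming et al. (2026) find a sharp reconstruction transition under differential privacy. On specially constructed tasks, accuracy is known to force memorization (Brown et al., 2021) or membership tracing (Attias et al., 2024; Voitovych et al., 2025).

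**Implicit bias.** For linear models, margin maximization has been proved under suitable step sizes for gradient descent (Soudry et al., 2018), steepest descent (Gunasekar et al., 2018), Adam (Zhang et al., 2024) and Muon (Fan et al., 2025). For Adam it depends on the learning-rate schedule (Gronich and Vardi, 2026b). We use optimizer names as shorthand for these idealized geometries.

**All-or-nothing transitions and Gaussian width.** Sharp thresholds are known for recovering a sparse signal through a fixed channel that acts coordinate by coordinate (Joseph and Barron, 2012; Reeves et al., 2019). The closest result is that of Niles-Weed and Zadik (2021). In our notation, it gives the threshold $p=nd$ for an observer of the signs of the summed training features. Our channel is not fixed: the learner may release any nearly optimal point of an arbitrary symmetric convex body.

The bit cost is a one-shot rate–distortion function in the sense of Shannon (1959). De et al. (2024) and Nadimpalli (2026) sparsify Gaussian suprema when additive offsets are allowed. The bit cost allows none, but we use their observation that the supremum over a small cluster is nearly constant. We also borrow list decoding (Elias, 1957), region growing (Awerbuch and Peleg, 1990) and the planting argument (Achlioptas and Coja-Oghlan, 2008).

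### 2.1 Preliminaries: notation and threat model

**Notation.** Throughout, $g$ is a standard Gaussian vector in $\mathbb R^p$, $\mu$ is its law, and $\log$ is to base 2. All parameters, including the norm, may depend on $d\to\infty$ unless they are called fixed. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Model.** The input space is $\mathcal X=\{\pm1\}^d$, and $y:\mathcal X\to\{\pm1\}$ is any deterministic labeling. The training set $S$ consists of $n$ distinct inputs $x_i$, chosen uniformly at random, with labels $y_i=y(x_i)$. We write $H:=nd$. The classifier is $f(x;\theta)=\langle\theta,\phi(x)\rangle$, where the features $\phi(x)\sim\mu$ are independent of one another and of $S$. Section 4.4 treats correlated features.

**Norms and margins.** The margin norm has unit ball $K$ and dual norm $\|\cdot\|_\star$. For a nonempty compact $T\subset\mathbb R^p$ let $w(T):=\mathbb E\max_{t\in T}\langle t,g\rangle$. Put
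$$w:=w(K)=\mathbb E\|g\|_\star,\qquad R:=\max_{\theta\in K}\|\theta\|_2,\qquad k:=w^2/R^2 .$$
The number $k$ is the Dvoretzky dimension of the dual norm. Let $\gamma(\theta):=\min_i y_if(x_i;\theta)$ and $\gamma^\star:=\max_K\gamma$. A checkpoint $\theta\in K$ is **$\tau$-optimal** if $\gamma(\theta)\ge\tau\gamma^\star$. If an optimizer's normalized margin tends to $\gamma^\star$, then for each $\tau<1$ all its late normalized iterates are $\tau$-optimal.

**Assumption 2.1 (standing).** $\log n=o(d)$ and $n\log(2n)=o(k)$.

For the $\ell_2$, square spectral and $\ell_\infty$ norms, $k$ is of order $p$. The assumption therefore holds on both sides of $p=nd$.

**Threat model.** The adversary sees the checkpoint, the feature map, the norm and $n$, and outputs a list of inputs. Its computation is unbounded. Our attacks use neither the labeling nor the rule that selected the checkpoint. Our impossibility results hold even if the adversary knows both.

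## 3 A Smoothed Alignment Objective

We first reduce the margin problem to alignment with one vector (§3.1), and then smooth the alignment condition (§3.2). All proofs are in Appendix A.

### 3.1 One residual determines the margin

A *candidate set* $S'$ consists of $n$ distinct inputs with arbitrary labels. There are at most $2^{H+n}\le4^H$ candidate sets. The *residual* of $S'$ is the KKT residual with equal multipliers,
$$r_{S'}:=\frac1{\sqrt n}\sum_{(x,y')\in S'}y'\phi(x).$$
Each residual has law $\mu$. For nonempty compact $T\subset K$, let $Q_T(r)$ be a Borel choice of maximizer of $\langle t,r\rangle$ over $t\in T$.

**Lemma 3.1 (Width determines margin).** *For every deterministic $T$, w.h.p. $\sqrt n\,\gamma(Q_T(r_S))\ge w(T)-o(w)$. Moreover, w.h.p. $\sqrt n\,\gamma^\star=(1+o(1))w$, and every $\tau$-optimal $\theta$ satisfies $\langle\theta,r_S\rangle\ge(\tau-o(1))w$.*

### 3.2 Smoothing the dual norm

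Habani et al. penalize a normalized form of the gap $\|r\|_\star-\langle\theta,r\rangle$. At a kink of the dual norm, one residual is aligned with a whole face of $K$. To control this, fix $\sigma\in(0,1)$ and define
$$\Delta_\sigma(r;\theta):=\mathbb E_g\|r+\sigma g\|_\star-\langle\theta,r\rangle,\qquad \Theta_\sigma(r):=\{\theta\in K:\Delta_\sigma(r;\theta)\le\sigma^2w\}.$$
The **smoothed alignment attack** returns any candidate set $S'$ that minimizes $\Delta_\sigma(r_{S'};\theta)$.

**Lemma 3.2 (Aligned sets are narrow).**

*(a) For every $r$ and every $\theta\in\Theta_\sigma(r)$, $\langle\theta,r\rangle\ge\|r\|_\star-\sigma^2w$. If $\Theta_\sigma(r)\neq\emptyset$, then $w(\Theta_\sigma(r))\le\sigma w$.*

*(b) W.h.p., $\Theta_\sigma(r_S)$ contains every $\theta\in K$ with $\langle\theta,r_S\rangle\ge(1-\sigma^2/3)w$. In particular, it contains every $(1-\sigma^2/4)$-optimal checkpoint.*

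Being aligned with a common checkpoint is not a transitive relation on residuals. The next lemma covers this relation by cells of controlled total measure, which lets us treat an arbitrary norm as a discrete channel.

**Lemma 3.3 (Cell decomposition).** *For every $\eta\in(0,1)$ there is $\sigma_0>0$ such that the following holds for all $\sigma\le\sigma_0$, all norms and all $H\ge1$. There are finitely many Borel sets $D_j\subset\mathbb R^p$ and centers $t_j\in K$ such that:*

*(a) $\sum_j\mu(D_j)\le2^{\eta H}$;*

*(b) if $\theta\in\Theta_\sigma(r)\cap\Theta_\sigma(r')$, then for some $j$ we have $r,r'\in D_j$ and $\|\theta-t_j\|_2\le\eta w/\sqrt H$.*

## 4 When Must an Optimizer Leak? A Bit-Cost Analysis

### 4.1 Bit cost and the threshold

**Definition 4.1 (Bit cost).** For $\tau\in(0,1]$,
$$b(\tau):=\inf\{\log|T|:\ T\subset K\text{ finite and nonempty},\ w(T)\ge\tau w\}.$$

This is finite for $\tau<1$, since a fine net of $K$ has nearly full width.

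**Theorem 4.2 (Below the threshold).** *Fix $\delta\in(0,1)$ and suppose $b(\tau)\le(1-\delta)nd$, where $\tau$ may depend on $d$. Let $T$ attain $b(\tau)$. Then $\theta=Q_T(r_S)$ is $(\tau-o(1))$-optimal w.h.p. For every adversary that lists $2^{o(d)}$ inputs and all large $d$, the probability that the list contains any training input is at most $2^{-\delta^2d/30}$.*

The gradient of the logistic loss at zero is a negative multiple of $r_S$. This learning rule is therefore one steepest-descent step with its direction restricted to $T$.

**Theorem 4.3 (Above the threshold).** *Fix $\tau_0\in(0,1)$ and $\delta\in(0,1]$, and suppose $b(\tau_0)\ge(1+\delta)nd$.*

*(i) For every fixed $\tau\in(\tau_0,1]$ there are constants $L,c>0$ and an attack that lists at most $Ln$ inputs such that, w.h.p., for every $\tau$-optimal checkpoint the list contains at least $cn$ training inputs.*

*(ii) For every fixed $\beta\in(0,1)$ there is $\sigma>0$ such that, w.h.p., for every $(1-\sigma^2/4)$-optimal checkpoint the smoothed alignment attack recovers more than $(1-\beta)n$ training inputs exactly.*

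*The constants $L,c,\sigma$ depend only on $\tau_0,\delta,\tau,\beta$, and not on the norm.*

Theorem 4.2 and part (i) match up to arbitrarily small changes in $\delta$ and $\tau$. Part (ii) makes the transition all-or-nothing for $(1-o(1))$-optimal checkpoints. Both parts hold for all qualifying checkpoints simultaneously, so no post-processing that preserves the normalized margin is a defense.

The proof of (ii) uses the cells of Lemma 3.3. If a wrong candidate set explains the checkpoint, then it shares a cell with $S$. Hypercontractivity rules this out for cells of small measure. In a cell of large measure, it can happen only if the center is itself nearly optimal for $r_S$. There are few such cells, so their centers would form a codebook smaller than $b(\tau_0)$ permits.

### 4.2 The bit cost of five geometries

**Proposition 4.4 (The Euclidean norm is extremal).** *For every norm on $\mathbb R^p$ and every $\tau\in(0,1)$,*
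$$\frac{\tau^2k}{2\ln2}\ \le\ b(\tau)\ \le\ b_{\ell_2}(\tau).$$

For matrix norms we arrange the $p=m^2$ features as an $m\times m$ matrix, with $m\ge3$. Besides the three standard geometries, we consider two compressed ones. *Top-$s$ sign descent* keeps the signs of the $s$ gradient entries of largest magnitude. *Rank-$q$ Muon* orthogonalizes the top $q$ singular directions of the gradient and discards the rest. Each is steepest descent for the norm shown below.

**Proposition 4.5 (Bit costs).** *For fixed $\tau\in(0,1)$ the following hold. The constant $c>0$ and the constant in $O(\cdot)$ are absolute.*

| Geometry | Margin norm | Bit cost $b(\tau)$ |
|---|---|---|
| SGD | $\ell_2$ | $\frac p2\log\frac1{1-\tau^2}+o(p)$ |
| Muon | spectral | $\frac{m(m-1)}4\log\frac1{1-\tau}+O(p)$ |
| Adam | $\ell_\infty$ | between $(1-3\sqrt{1-\tau})\,p$ and $p$ |
| Top-$s$ sign, $s=o(p)$ | $\max\{\Vert\theta\Vert_\infty,\Vert\theta\Vert_1/s\}$ | between $(\tau^2-o(1))\,s\log\frac ps$ and $(1+o(1))\,s\log\frac ps$ |
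| Rank-$q$ Muon | $\max\{\Vert\theta\Vert_{\rm sp},\Vert\theta\Vert_{\rm nuc}/q\}$ | between $c\tau^2qm$ and $2qm\log\frac6{1-\tau}$ |

*The last three upper bounds also hold when $\tau$ varies with $d$. Those for Adam and top-$s$ sign descent hold at $\tau=1$.*

**Remark 4.6 (What specificity measures).** The first three rows all have the form
$$b(\tau)=\frac{\mathsf S}2\log\frac1{1-\tau}+O(p).$$
Here $\mathsf S$ equals $p-1$, $m(m-1)/2$ and $0$, respectively. These are the weight-specificities of Habani et al., with the spectral one taken at full multiplicity. In these cases specificity is the rate at which further optimization forces more bits into the checkpoint. It omits the $O(p)$ term, which by itself can exceed $nd$.

### 4.3 Consequences, and the vulnerability ordering

For $\ell_\infty$, both sides of the threshold apply to the exact maximum-margin solution.

**Corollary 4.7 (Adam's threshold is $p=nd$).** *Let the margin norm be $\ell_\infty$, and fix $\delta,\beta\in(0,1)$.*

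*(a) If $p\ge(1+\delta)nd$, there is $\varepsilon>0$ such that, w.h.p., the signs of any $(1-\varepsilon)$-optimal checkpoint suffice to recover more than $(1-\beta)n$ training inputs with a list of length $n$.*

*(b) Suppose $p\le(1-\delta)nd$, and release any exact maximizer in $K$, rounded coordinatewise to a fixed grid of $2^{o(d)}$ values. Then every adversary that lists $2^{o(d)}$ inputs recovers fewer than $\beta n$ training inputs w.h.p.*

This is consistent with the first-order non-identifiability theorem of Habani et al., which concerns infinitesimal changes of continuous inputs. Part (a) shows that the discrete pattern left in the $\ell_\infty$ target can still encode almost every bit of the data.

At each fixed $\tau<1$, the three standard geometries have bit cost of order $p$, so their thresholds in $p$ differ by constant factors. For $\tau$ close to one, the order of forced leakage is
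$$\boxed{\ \textbf{SGD}\ \succ\ \textbf{Muon}\ \succ\ \textbf{Adam}\ }$$
and by Proposition 4.4 no norm comes before SGD.

Compression changes the order of magnitude of the threshold. For top-$s$ sign descent, Theorems 4.2 and 4.3 place the all-or-nothing transition at $s\log(p/s)=nd$. For rank-$q$ Muon, leakage is forced when $qm\ge Cnd$ for an absolute constant $C$. When $qm=o(nd)$, letting $\tau\to1$ slowly gives a $(1-o(1))$-optimal checkpoint that exposes no input, however large $p=m^2$ is.

### 4.4 Correlated features

The threshold has the same order when nearby inputs have similar features. Fix an integer $\ell\ge1$ and let $\phi(x)=V(x/\sqrt d)^{\otimes3\ell}$, where $V$ has $p$ rows and independent standard Gaussian entries. This is a Gaussian feature map for the kernel $(\langle x,x'\rangle/d)^{3\ell}$. The *score* of a list $\mathcal L\subset\mathcal X$ is
$$\frac1n\sum_{i=1}^n\max_{x\in\mathcal L}\frac{|\langle x_i,x\rangle|}{d}.$$

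**Theorem 4.8 (Polynomial kernels).** *Let $n\le d^{\ell/3}$.*

*(a) For every $\tau<1$, some learning rule is $(\tau-o(1))$-optimal w.h.p. and limits every adversary that lists $2^{o(d)}$ inputs to score at most $\sqrt{2b(\tau)/(nd)}+o(1)$ w.h.p.*

*(b) Fix $\tau_0,\beta\in(0,1)$ and suppose $b(\tau_0)\ge4nd/\beta$. There are $\varepsilon>0$ and an attack that lists $n$ inputs and, w.h.p., scores at least $1-\beta-o(1)$ on every $(1-\varepsilon)$-optimal checkpoint.*

## 5 Discussion

In this model, a margin norm forces leakage when nearly maximizing it takes more bits than the training inputs contain. At fixed accuracy, switching among SGD, Muon and Adam moves the threshold by a constant factor. Sparse and low-rank geometries can move it by an unbounded factor.

The results have three limits. First, the features are frozen and Gaussian, and the attacks search exhaustively. We therefore make no claim about the ordering that Habani et al. observe for gradient-based attacks on trained networks. Second, apart from Corollary 4.7(b), the results below the threshold exhibit one safe checkpoint and do not certify every trajectory. Third, they concern reconstruction of uniformly random inputs, and give no protection against membership inference. Efficient attacks at the threshold, and a version of the bit cost for learned features, remain open.

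## A Proofs

### A.1 Four Gaussian facts

The first two facts are in Vershynin (2018).

**(F1) Concentration.** If $F$ is $a$-Lipschitz, each tail of $F(g)-\mathbb EF(g)$ beyond $u$ has probability at most $e^{-u^2/(2a^2)}$. Since $R=o(w)$, an $R$-Lipschitz function of $g$ is within $o(w)$ of its mean w.h.p.

**(F2) Sudakov's inequality.** There is an absolute $C_0\ge1$ such that every nonempty compact $A\subset\mathbb R^p$ contains a Euclidean $a$-net of at most $2^{C_0w(A)^2/a^2}$ points.

**(F3) Hypercontractivity** (Nelson, 1973). For Borel $D$ and $\rho\in[0,1]$, let $h_{D,\rho}(v):=\mathbb P(\sqrt\rho\,v+\sqrt{1-\rho}\,g\in D)$. For $\alpha>0$,
$$\mathbb E\,h_{D,\rho}(g)^{1+\alpha}\le\mu(D)^{(1+\alpha)/(1+\rho\alpha)}.$$

**(F4) Gaussian Hölder inequality** (Chen et al., 2015). Let $g_1,\dots,g_J$ be centered and jointly Gaussian with $\mathrm{Cov}(g_i,g_j)=\Sigma_{ij}I_p$, where $\Sigma_{ii}=1$ and $\Sigma\preceq\lambda I$. Then $\mathbb P(g_1,\dots,g_J\in D)\le\mu(D)^{J/\lambda}$ for every Borel $D$.

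### A.2 Margins and smoothing

**Proof of Lemma 3.1.** Condition on $S$ and write $y_i\phi(x_i)=r_S/\sqrt n+e_i$. The centered Gaussian vectors $e_i$ are independent of $r_S$ and have covariance at most $I_p$. Let $t=Q_T(r_S)$. By (F1), w.h.p. $\langle t,r_S\rangle=w(T)+o(w)$.

Given $r_S$, each $\langle t,e_i\rangle$ is Gaussian with variance at most $R^2$. Hence
$$\mathbb E\max_i|\langle t,e_i\rangle|\le R\sqrt{2\ln(2n)}=o(w/\sqrt n).$$
Markov's inequality gives the first claim.

The minimum margin is at most the average margin, so every $\theta\in K$ satisfies
$$\sqrt n\,\gamma(\theta)\le\langle\theta,r_S\rangle\le\|r_S\|_\star .$$
The right side is $(1+o(1))w$ w.h.p. Together with the first claim for $T=K$, this proves the rest. ∎

**Proof of Lemma 3.2.** Let $M(r):=\mathbb E\|r+\sigma g\|_\star$. Jensen's inequality gives $M(r)\ge\|r\|_\star$, which proves the first claim. For every $\theta\in\Theta_\sigma(r)$,
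$$\|r+\sigma g\|_\star\ge\langle\theta,r\rangle+\sigma\langle\theta,g\rangle\ge M(r)-\sigma^2w+\sigma\langle\theta,g\rangle .$$
Maximizing over $\theta$ and taking expectations gives $\sigma\,w(\Theta_\sigma(r))\le\sigma^2w$.

For (b), $M$ is $R$-Lipschitz and $\mathbb EM(r_S)=\sqrt{1+\sigma^2}\,w\le(1+\sigma^2/2)w$. Apply (F1) and Lemma 3.1. ∎

**Proof of Lemma 3.3.** Let $J$ be a positive integer, $a:=\eta w/(3\sqrt H)$ and $a':=a/(4J)$. By (F2), $K$ has an $a$-net $T$ with $\log|T|\le9C_0H/\eta^2$. Let $V$ be any finite $a'$-net of $K$.

For each $r$, let $V(r)$ be a smallest subset of $V$ whose closed $2a'$-neighborhood contains $\Theta_\sigma(r)$, with ties broken in a fixed order. This choice is Borel, because for closed $F$ the set $\{r:\Theta_\sigma(r)\not\subset F\}$ is a projection of a countable union of compact sets. Lemma 3.2(a) and (F2) give
$$|V(r)|\le W:=2^{144C_0\sigma^2J^2H/\eta^2}.$$
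Give each $v\in V$ the weight $\nu(v):=\mu\{r:v\in V(r)\}$. The total weight is at most $W$.

Repeat the following steps until every point of $V$ has been deleted.

1. Among the closed balls of radius $a$ centered in $T$ that contain a remaining point, choose one of largest remaining weight. Call its center $t$.
2. For $0\le i\le J$, let $B_i$ be the set of remaining points within $a(1+i/J)$ of $t$. The balls cover $V$, so $\nu(B_J)\le|T|\,\nu(B_0)$. Hence some $i<J$ has $\nu(B_{i+1})\le|T|^{1/J}\nu(B_i)$.
3. Record the cluster $B_{i+1}$ with center $t$, and delete $B_i$.

The deleted sets are disjoint, so the cluster weights sum to at most $|T|^{1/J}W$. Let $D_j$ be the set of $r$ for which $V(r)$ meets the $j$-th cluster, and let $t_j$ be that cluster's center. Then $\mu(D_j)$ is at most the weight of the cluster, so
$$\log\sum_j\mu(D_j)\le\frac{9C_0H}{\eta^2}\Big(\frac1J+16\sigma^2J^2\Big).$$
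Choosing $J$ large and then $\sigma_0$ small, both in terms of $\eta$ alone, proves (a).

For (b), pick $v\in V(r)$ and $v'\in V(r')$ within $2a'$ of $\theta$. They are within $a/J$ of each other. Both therefore lie in the cluster $j$ recorded when the first of them is deleted. Thus $r,r'\in D_j$ and $\|\theta-t_j\|_2\le2a+2a'\le3a$. ∎

### A.3 Below the threshold

**Lemma A.1 (A short description exposes nothing).** *Fix $\delta\in(0,1)$, and let $Q$ be a Borel map on $\mathbb R^p$ with at most $2^{(1-\delta)H}$ values. Suppose an adversary sees $\phi$ and $Q(r_S)$ and lists $2^{o(d)}$ inputs. For all large $d$ and all $1\le j\le n$, the list contains at least $j$ training inputs with probability at most $2^{-\delta^2jd/30}$.*

*Proof.* Put $N=2^d$, $D_t=Q^{-1}(t)$ and $\mu_t=\mu(D_t)$. Values with $\mu_t=0$ almost surely do not occur, and we discard them. In this proof, all $n$-subsets of $\mathcal X$ carry the labeling $y$.

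Let $\pi_t$ be the fraction of $n$-subsets $S'$ with $r_{S'}\in D_t$. For $U\subset S$, let $\pi_{t,U}$ be the fraction with both $r_{S'}\in D_t$ and $S'\cap S=U$. Write $t^*=Q(r_S)$. Given $(\phi,t^*)$, the set $S$ is uniform among the sets counted by $\pi_{t^*}$. Let $\tilde S$ be a conditionally independent copy of $S$. We first bound the probability that $|S\cap\tilde S|\ge j$.

For any $a\in(0,1)$,
$$\mathbb P(\pi_{t^*}\le a\mu_{t^*})=\mathbb E\sum_t\pi_t\mathbf 1\{\pi_t\le a\mu_t\}\le a .$$
Given $(\phi,S)$, the probability that $|S\cap\tilde S|\ge j$ equals $\sum_{|U|\ge j}\pi_{t^*,U}/\pi_{t^*}$. Set $\alpha=\delta/2$. The map $x\mapsto x^\alpha$ is subadditive and dominates $x$ on $[0,1]$, so
$$\mathbb P(|S\cap\tilde S|\ge j)\le a+a^{-\alpha}\,\mathbb E\sum_{|U|\ge j}\sum_t\mu_t^{-\alpha}\,\mathbf 1\{r_S\in D_t\}\,\pi_{t,U}^\alpha .\tag{1}$$

Fix $S$ and $U$, and put $u=|U|$, $\rho=u/n$ and $v=u^{-1/2}\sum_{x\in U}y(x)\phi(x)$. Condition on the features of $U$. The indicator in (1) now depends only on the features of $S\setminus U$, and $\pi_{t,U}$ only on the features outside $S$, so they are independent. Their conditional means are $h_{D_t,\rho}(v)$ and at most $(n/N)^uh_{D_t,\rho}(v)$, respectively. By Jensen's inequality and (F3), the contribution of $U$ to the expectation in (1) is at most
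$$(n/N)^{u\alpha}\sum_t\mu_t^{1-\zeta},\qquad \zeta:=\frac{\rho\alpha(1+\alpha)}{1+\rho\alpha}\in[0,1].$$
By concavity, $\sum_t\mu_t^{1-\zeta}\le2^{(1-\delta)H\zeta}\le N^{(1-\delta)(1+\alpha)u\alpha}$. Since $(1-\delta)(1+\alpha)\le1-\delta/2$, the contribution is at most $(nN^{-\delta^2/4})^u$.

There are at most $n^u$ sets $U$ of size $u$, and $n=N^{o(1)}$. The expectation in (1) is therefore at most $N^{-\delta^2j/5}$ for large $d$. Taking $a=N^{-\delta^2j/10}$ gives
$$\mathbb P(|S\cap\tilde S|\ge j)\le2N^{-\delta^2j/10}.$$

For any set $I$ of $j$ inputs, conditional independence gives
$$\mathbb P(I\subset S\mid\phi,t^*)^2\le\mathbb P(|S\cap\tilde S|\ge j\mid\phi,t^*).$$
A list of length $M$ has at most $M^j$ subsets of size $j$. A union bound and Jensen's inequality bound the adversary's success probability by $\sqrt2\,M^jN^{-\delta^2j/20}$. Since $M=N^{o(1)}$, the claim follows. ∎

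**Proof of Theorem 4.2.** Lemma 3.1 gives the margin. Apply Lemma A.1 with $Q=Q_T$ and $j=1$. ∎

### A.4 Above the threshold

Throughout this subsection we condition on $S$.

**Proof of Theorem 4.3(i).** Set
$$\eta=\frac{\tau-\tau_0}5,\quad \tau_1=\tau_0+\eta,\quad B=(1+\delta)H,\quad L=\Big\lceil\frac{256C_0}{\eta^3\delta}\Big\rceil,\quad c=\frac\delta{3L}.$$

*A typical set.* Start with $\Omega=\{r:\|r\|_\star\le2w\}$, and write $E_t=\{r\in\Omega:\langle t,r\rangle\ge\tau_1w\}$ for the current $\Omega$. While some $t\in K$ has $\mu(E_t)>2^{-B}$, record $t$ and remove $E_t$ from $\Omega$. This stops after fewer than $2^B\le2^{b(\tau_0)}$ steps. The recorded set is therefore empty or has width less than $\tau_0w$. By (F1), the final set satisfies
$$\mu(\Omega)=1-o(1),\qquad \mu(E_t)\le2^{-B}\ \text{ for all }t\in K .$$

*The attack.* Call $S'$ *admissible* for $\theta$ if $r_{S'}\in\Omega$ and $\langle\theta,r_{S'}\rangle\ge(\tau_1+3\eta)w$. Call a family of candidate sets *separated* if any two members share at most $cn$ inputs. The attack takes a maximal separated family of admissible sets and lists their inputs, truncating the list at length $Ln$.

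By Lemma 3.1, w.h.p. $S$ is admissible for every $\tau$-optimal $\theta$. By maximality, $S$ then shares more than $cn$ inputs with some member of the family. It remains to show that w.h.p. no $\theta\in K$ has a separated family of $L$ admissible sets.

The residuals of a separated family with at most $L$ members have correlation matrix at most $(1+Lc)I=(1+\delta/3)I$. We use this for two events.

*First event.* Let $a=\eta w/(4\sqrt H)$ and $F(r)=\max\{\langle u,r\rangle:u\in2K,\ \|u\|_2\le a\}$. This function is positively homogeneous and $a$-Lipschitz, and $\mathbb EF(g)\le2w$. The average $\bar r$ of the residuals of a separated family of size $L$ is isotropic Gaussian with variance at most $2/L$. Apply (F1) with deviation $2a\sqrt{LH}$ and take a union bound over at most $4^{LH}$ families. W.h.p. all of them satisfy
$$F(\bar r)\le\sqrt{2/L}\,\big(2w+2a\sqrt{LH}\big)\le2\eta w .$$

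*Second event.* Let $T$ be an $a$-net of $K$ with $\log|T|\le16C_0H/\eta^2$, and let $J=\lceil\eta L/2\rceil$. We have $(1+\delta)/(1+\delta/3)\ge1+\delta/2$. By (F4), the probability that some $E_t$ with $t\in T$ contains the residuals of a separated family of size $J$ is at most
$$2^{16C_0H/\eta^2}\cdot2^{J(H+n)}\cdot2^{-J(1+\delta/2)H}.$$
This is $o(1)$, because $n=o(H)$ and $J\delta/4\ge32C_0/\eta^2$.

*Conclusion.* Suppose that $\theta$ has a separated family of $L$ admissible sets, and take $t\in T$ within $a$ of $\theta$. On the first event,
$$\langle t,\bar r\rangle\ge\langle\theta,\bar r\rangle-F(\bar r)\ge(\tau_1+\eta)w.$$
Each residual in the family has inner product at most $2w$ with $t$. Hence at least $\eta L/2$ of them lie in $E_t$, which the second event excludes. ∎

**Proof of Theorem 4.3(ii).** Let $\eta=\beta\min\{\delta^2,1-\tau_0\}/64$. Choose $\sigma$ as in Lemma 3.3, with $\sigma^2\le\eta$. Call $S'$ *far* if it shares at most $(1-\beta)n$ inputs with $S$. We prove that w.h.p.
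$$\Theta_\sigma(r_S)\cap\Theta_\sigma(r_{S'})=\emptyset\quad\text{for every far }S'.\tag{2}$$
This suffices. Indeed, by Lemma 3.2(b) the checkpoint lies in $\Theta_\sigma(r_S)$, and hence also in $\Theta_\sigma(r_{\hat S})$ for every minimizer $\hat S$.

Call a cell $D_j$ *light* if $\mu(D_j)\le2^{-(1+\delta/2)H}$, and *heavy* otherwise.

*Step 1: w.h.p., no light cell contains both $r_S$ and a far residual.* Fix a light cell $D$, a set $U$ of inputs of $S$ with $\rho:=|U|/n\le1-\beta$, and a labeling of $U$. At most $M:=2^{(1-\rho)H+n}$ candidate sets meet the inputs of $S$ exactly in $U$ and use this labeling there.

Let $v$ and $v'$ be the normalized signed feature sums over $U$, under the true and the chosen labeling respectively. Each has law $\mu$. (If $U=\emptyset$, they play no role.) Put $h=h_{D,\rho}$ and $\alpha=\delta/8$. Given the features of $U$, the vector $r_S$ is independent of the family of these candidates' residuals. The conditional probability that $D$ contains $r_S$ and at least one of those residuals is therefore at most
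$$h(v)\min\{1,Mh(v')\}\le M^\alpha h(v)h(v')^\alpha .$$
By Hölder's inequality and (F3), the expectation of this is at most
$$\mu(D)\Big(M\mu(D)^{(1-\rho)/(1+\rho\alpha)}\Big)^\alpha\le\mu(D)\,2^{\,n-\beta\delta^2H/32},$$
where we used $(1+\delta/2)/(1+\alpha)\ge1+\delta/4$. Sum over the light cells and the at most $3^n$ labeled sets $U$. By Lemma 3.3(a), the total is at most $6^n2^{\eta H-\beta\delta^2H/32}=o(1)$.

*Step 2: no heavy center is nearly optimal.* There are fewer than $2^{(1+\delta/2+\eta)H}\le2^{(1+\delta)H}\le2^{b(\tau_0)}$ heavy cells. Their centers, if there are any, have width less than $\tau_0w$. By (F1), w.h.p.
$$\|r_S\|_\star\ge(1-o(1))w,\qquad\langle t_j,r_S\rangle\le(\tau_0+o(1))w\ \text{ for all heavy }j.\tag{3}$$

*Step 3: local widths concentrate.* For heavy $j$, define
$$F_j(r)=\max\{\langle\theta-t_j,r\rangle:\theta\in K,\ \|\theta-t_j\|_2\le\eta w/\sqrt H\},\qquad w_j=\mathbb EF_j(g)\ge0 .$$
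This function is positively homogeneous and $(\eta w/\sqrt H)$-Lipschitz. Define $\omega=\omega(S')$ by $\mathrm{Cov}(r_S,r_{S'})=\omega I_p$, so that $r_S+r_{S'}$ has the law of $\sqrt{2+2\omega}\,g$.

There are at most $4^H$ heavy cells and at most $4^H$ candidate sets. By (F1), outside an event of probability at most $4\cdot16^He^{-9H/2}=o(1)$, all heavy $j$ and all $S'$, including $S$, satisfy
$$|F_j(r_{S'})-w_j|\le3\eta w,\qquad F_j(r_S+r_{S'})\le\sqrt{2+2\omega}\,w_j+6\eta w .\tag{4}$$

*Step 4: conclusion.* Assume these events, and suppose that $\theta\in\Theta_\sigma(r_S)\cap\Theta_\sigma(r_{S'})$ for a far $S'$. Take $j$ from Lemma 3.3(b). It is heavy by Step 1. For $r\in\{r_S,r_{S'}\}$, Lemma 3.2(a) gives
$$\langle\theta-t_j,r\rangle\ge\|r\|_\star-\langle t_j,r\rangle-\eta w\ge F_j(r)-\eta w .$$
Adding the two inequalities and using (4),
$$2w_j-8\eta w\le F_j(r_S+r_{S'})\le\sqrt{2+2\omega}\,w_j+6\eta w .$$
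Since $S'$ is far, $\omega\le1-\beta$ and so $\sqrt{2+2\omega}\le2-\beta/2$. It follows that $w_j\le28\eta w/\beta$. Therefore
$$\langle t_j,r_S\rangle\ge\langle\theta,r_S\rangle-F_j(r_S)\ge\|r_S\|_\star-\frac{32\eta w}\beta\ge\Big(\frac{1+\tau_0}2-o(1)\Big)w .$$
This contradicts (3) and proves (2). ∎

### A.5 Bit costs

In Definition 4.1 we may restrict $T$ to extreme points of $K$. To see this, replace each $t\in T$ by a random extreme point with mean $t$. By Jensen's inequality, the expected width does not decrease.

**Proof of Proposition 4.4.** The lower bound follows from $w(T)\le R\sqrt{2\ln|T|}$.

For the upper bound, let a subset $T$ of the unit sphere attain $b_{\ell_2}(\tau)$, so that $w(T)\ge\tau\,\mathbb E\|g\|_2$. Let $O$ be a Haar orthogonal matrix independent of $g$, and let $u$ maximize $\langle u,g\rangle$ over $OT$. The law of $(u,g)$ is invariant under simultaneous orthogonal transformations. Hence $u$ is uniform on the sphere and $\mathbb E[g\mid u]=w(T)\,u$. Consequently,
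$$\mathbb E_O\,w\big(Q_K(OT)\big)\ge\mathbb E\langle Q_K(u),g\rangle=w(T)\,\mathbb E\|u\|_\star=\frac{w(T)\,w}{\mathbb E\|g\|_2}\ge\tau w .$$
Some $O$ thus gives a subset of $K$ with at most $|T|$ points and width at least $\tau w$. ∎

**Proof of Proposition 4.5.** Write $\varepsilon=1-\tau$.

*SGD.* For $T$ in the unit sphere, $w(T)/w=\mathbb E\max_{t\in T}\langle t,u\rangle$, where $u$ is uniform on the sphere. For fixed $a\in(0,1)$, the cap $\{u:\langle t,u\rangle\ge a\}$ has measure $(1-a^2)^{p/2+o(p)}$. Put $M=\lceil(1-a^2)^{-p/2}\rceil$. By a union bound, every set of at most $M$ points has expected maximum at most $a+o(1)$. A set of $M$ independent uniform points has expected maximum at least $a-o(1)$. Let $a$ approach $\tau$ from each side.

*Muon.* The extreme points of $K$ are the orthogonal matrices. Let $G=OP$ be the polar decomposition of a standard Gaussian matrix, and let $D=m(m-1)/2$. For orthogonal $U$,
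$$\|G\|_{\rm nuc}-\langle U,G\rangle=\tfrac12\|(O-U)P^{1/2}\|_F^2 .\tag{5}$$
For $a\le2$, the orthogonal group has an $a$-net in spectral norm with at most $2(C/a)^D$ points, where $C$ is absolute (Szarek, 1998). Take $a=\sqrt{2\varepsilon}$. The net point nearest to $O$ makes (5) at most $\varepsilon\|G\|_{\rm nuc}$, which proves the upper bound.

Conversely, let $T$ be a set of orthogonal matrices with $w(T)\ge\tau w$. Since $w\le m^{3/2}$, Markov's inequality shows that with probability at least $1/2$, some $U\in T$ makes (5) at most $2\varepsilon m^{3/2}$. Also $\|G\|_{\rm sp}\le3\sqrt m$ with probability at least $1-e^{-m/2}\ge3/4$. When both events hold,
$$\|U^\top G-P\|_F^2\le\|P\|_{\rm sp}\|(O-U)P^{1/2}\|_F^2\le12\varepsilon m^2\le36\varepsilon D .$$
As $P$ is symmetric, this bounds the squared norm of the antisymmetric part of $U^\top G$. For fixed $U$, that squared norm has law $\chi^2_D$. The bound $\mathbb P(\chi_D^2\le aD)\le(ea)^{D/2}$ now gives $|T|\ge\frac14(36e\varepsilon)^{-D/2}$.

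*Adam.* The $2^p$ vertices of the cube have full width. For the lower bound, let $T\subset\{\pm1\}^p$ have $w(T)\ge\tau w$, and let $\lambda>0$. By symmetry, $\mathbb E[e^{\pm\lambda g_1}/\cosh\lambda g_1]=1$. Jensen's inequality gives
$$\lambda w(T)-p\,\mathbb E\ln\cosh\lambda g_1\le\ln\sum_{t\in T}\mathbb E\prod_j\frac{e^{\lambda t_jg_j}}{\cosh\lambda g_j}=\ln|T| .$$
We have $\ln\cosh x\le|x|-\ln2+e^{-2|x|}$, $\mathbb Ee^{-2\lambda|g_1|}\le1/\lambda$ and $w=p\,\mathbb E|g_1|\le p$. Hence $\ln|T|\ge p(\ln2-\lambda\varepsilon-1/\lambda)$. Take $\lambda=\varepsilon^{-1/2}$ and use $2/\ln2<3$.

*Top-$s$ sign.* The extreme points are the sign vectors with exactly $s$ nonzero entries. There are at most $(2ep/s)^s$ of them, which gives the upper bound. We have $R=\sqrt s$. The $s$-th largest $|g_j|$ is at least $(1-o(1))\sqrt{2\ln(p/s)}$ w.h.p., so $k\ge(2-o(1))s\ln(p/s)$. Apply Proposition 4.4.

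*Rank-$q$ Muon.* The dual norm is the sum of the top $q$ singular values. Thus $R=\sqrt q$ and $w\ge(q/m)\,\mathbb E\|G\|_{\rm nuc}\ge c'q\sqrt m$, using $\|G\|_{\rm nuc}\ge\|G\|_F^2/\|G\|_{\rm sp}$. Proposition 4.4 gives the lower bound.

For the upper bound, take an $(\varepsilon/2)$-net of the spectral unit ball of $\mathbb R^{m\times q}$, in spectral norm, with at most $(6/\varepsilon)^{mq}$ points. Let $T\subset K$ consist of the products $U'V'^\top$ of net points. The dual norm of $G$ is attained at some $UV^\top$ whose factors have orthonormal columns. For the nearest net points,
$$UV^\top-U'V'^\top=(U-U')V^\top+U'(V-V')^\top\in\varepsilon K,$$
because each summand has rank at most $q$ and spectral norm at most $\varepsilon/2$. Hence $w(T)\ge(1-\varepsilon)w$. ∎

### A.6 The $\ell_\infty$ solution

**Proof of Corollary 4.7.** Write $r=r_S$.

(a) By Proposition 4.5, $b(\tau_0)\ge(1+\delta/2)H$ for a fixed $\tau_0$ close to one. Take $\sigma$ from the proof of Theorem 4.3(ii), and let $\varepsilon=\sigma^2/8$. For every $\theta$ in the cube and every $j$,
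$$|r_j|-\mathrm{sign}(\theta_j)\,r_j\le2(|r_j|-\theta_jr_j).$$
By Lemma 3.1, w.h.p. every $(1-\varepsilon)$-optimal $\theta$ therefore has $\langle\mathrm{sign}\,\theta,r\rangle\ge(1-\sigma^2/4-o(1))w$. Lemma 3.2(b) gives $\mathrm{sign}\,\theta\in\Theta_\sigma(r)$. By (2), the attack succeeds when run on $\mathrm{sign}\,\theta$.

(b) By the minimax theorem, there is a probability vector $\lambda$ such that every maximizer $\theta$ also maximizes $\langle\theta,\sum_i\lambda_iy_i\phi(x_i)\rangle$ over the cube. Almost surely, every $n\times n$ minor of the training feature matrix is nonzero. The vector $\sum_i\lambda_iy_i\phi(x_i)$ then has fewer than $n$ zero entries, so fewer than $n$ coordinates of $\theta$ lie in $(-1,1)$.

By Lemma 3.1, w.h.p. $\sum_j(|r_j|-\theta_jr_j)=o(p)$. For each fixed $a>0$, w.h.p. at most $ap$ coordinates have $|r_j|\le a$. Hence w.h.p. only $o(p)$ coordinates have $\theta_j=-\mathrm{sign}(r_j)$.

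On this event, the released vector is determined by $\mathrm{sign}(r)$ and an advice string of $o(H)$ bits. The positions of the exceptional coordinates take $o(p)$ bits, since $n=o(p)$. The rounded interior values take $n\cdot o(d)$ bits. Each fixed advice string turns the adversary into one that sees only $\phi$ and $\mathrm{sign}(r)$. Apply Lemma A.1 with $Q=\mathrm{sign}$ and $j=\lceil\beta n\rceil$, and sum over the strings. The success probability is at most $o(1)+2^{o(H)-\delta^2\beta H/30}=o(1)$. ∎

### A.7 Polynomial kernels

**Proof of Theorem 4.8.** Let $\kappa(x,x')=(\langle x,x'\rangle/d)^\ell$, so that each feature coordinate has covariance $\kappa^3$. Call a candidate set *incoherent* if its distinct inputs satisfy $|\langle x,x'\rangle|\le d^{3/5}$. By Hoeffding's inequality, $S$ is incoherent w.h.p. On an incoherent set, the off-diagonal entries of each row of $|\kappa|$ sum to at most $\xi:=nd^{-2\ell/5}=o(1)$.

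We use only incoherent candidate sets, and rescale each residual by a factor $1+O(\xi)$ so that it has law $\mu$. For incoherent $S$, we have $y_i\phi(x_i)=c_ir_S+e_i$, where $c_i=(1+O(\xi))/\sqrt n$ and $e_i$ is independent of $r_S$ with covariance at most $I_p$. The proofs of Lemmas 3.1 and 3.2 therefore go through with extra factors $1+o(1)$.

(a) Release $Q_T(r_S)$, where $T$ attains $b(\tau)$. Fix $\phi$, the adversary's randomness and a value $t\in T$. These determine a list of $M=2^{o(d)}$ inputs that is independent of $S$. Take a union bound over the choice of a list entry and a sign for each $x_i$, and apply Hoeffding's inequality to the $H$ training bits. The list has score at least $a$ with probability at most $(1+o(1))(2M)^ne^{-a^2H/2}$, where the first factor accounts for conditioning on distinct inputs. A union bound over the $2^{b(\tau)}$ values of $t$ proves the claim.

(b) Condition on an incoherent $S$. Repeat the proof of Theorem 4.3(ii) with $\delta=1$ and with $H'=2H/\beta$ in place of $H$, now calling $S'$ far if $|\omega(S')|\le1-\beta$. Steps 2 to 4 use only the joint Gaussian law of pairs of residuals and the bound $b(\tau_0)\ge2H'$, so they are unchanged.

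For Step 1, a light cell $D$ has measure at most $2^{-3H/\beta}$. By (F4), it contains both $r_S$ and a given far residual with probability at most $\mu(D)^{2/(2-\beta)}\le\mu(D)^{1+\beta/2}$. Since $\eta H'\le H/32$, the sum over light cells and candidate sets is at most
$$2^{H/32}\cdot2^{H+n}\cdot2^{-3H/2}=o(1).$$

Thus, with $\varepsilon=\sigma^2/4$, the smoothed alignment attack returns inputs $\hat x_1,\dots,\hat x_n$ with $|\omega|>1-\beta$. The kernel $\kappa$ is an inner product of unit vectors, so for every $x$ the sum $\sum_j\kappa(x,\hat x_j)^2$ is at most the top eigenvalue of the matrix $(\kappa(\hat x_j,\hat x_{j'}))$. That eigenvalue is at most $1+\xi$. Therefore
$$1-\beta<\frac1{n(1-\xi)}\sum_{i,j}|\kappa(x_i,\hat x_j)|^3\le\frac{1+\xi}{1-\xi}\cdot\frac1n\sum_i\max_j\frac{|\langle x_i,\hat x_j\rangle|}d ,$$
which is the claimed bound on the score. ∎
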